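# Two-sided approximations for the NEMS equation with the Casimir force up to and including the pull-in threshold

Claude

*Autonomous unpublished manuscript*

**Relevance.** The deflection of a nanoelectromechanical membrane under the Coulomb force, the Casimir force and an external pressure solves a singular elliptic problem. The two-sided method of Konchakovska and Sidorov needs an invariant conical segment and a contraction condition, and it cannot be started at the pull-in threshold.

**Goal.** To enclose the deflection whenever it exists, at a speed that does not deteriorate at pull-in.

**Research methods.** Each step solves at most four linear Dirichlet problems with one operator, and one scalar quadratic equation. These are assumed to be solved exactly. The upper approximations are derived from the stability of the solution.

**The results.** Let the data be continuous and non-negative on a bounded plane domain that is regular for the Dirichlet problem. If a solution exists, then $k$ steps enclose the minimal solution with width at most $Jk4^{-k/3}$, where $J$ is explicit. If moreover the pressure is bounded by a multiple of each dielectric profile, width $\varepsilon$ is reached in $O(\log\log(1/\varepsilon))$ steps, uniformly in both force parameters and including the pull-in threshold. Under the same condition, solvability is decided in $O(\log\log(1/\delta))$ steps at relative distance $\delta>0$ from the threshold.

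**Conclusions.** Solvability alone suffices for two-sided convergence, and no initial supersolution is needed.

**Keywords:** *two-sided approximations, Green's function, minimal solution, pull-in instability, Casimir force, superlinear convergence.*

## 1. Introduction

Two-sided methods are attractive for stationary models of nanoelectromechanical systems (NEMS), because every iterate comes with an error bound. Konchakovska and Sidorov [1] built such a method for the Dirichlet problem
$$-\Delta u=\frac{\lambda f}{(1-u)^2}+\frac{\mu g}{(1-u)^4}+P .$$
Their Theorem 3.1 assumes that the associated integral operator leaves a segment $\langle0,\beta\rangle$, $\beta<1$, invariant, and that an explicit Lipschitz constant $\gamma$ on it is less than one. The Picard iterates started at $0$ and $\beta$ then converge, with error at most $\frac12\beta\gamma^k$, to the only solution in the segment.

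Here a different process is constructed, for which both assumptions are replaced by the existence of a solution (Theorem 3.1). When $P$ is bounded by a multiple of $\min\{f,g\}$, the process converges with R-order at least $3/2$, uniformly over all $(\lambda,\mu)$ for which a solution exists (Theorem 3.2). Off the threshold it also proves existence or non-existence in finitely many steps. The price is that a step requires linear problems with a variable coefficient, whereas a step in [1] is a quadrature.

## 2. NEMS, pull-in and the known iterative methods

The parameters $\lambda$ and $\mu$ measure the Coulomb and Casimir forces. When they pass a threshold, equilibrium is lost and the plates snap together. For the qualitative theory see [2, 3, 4].

For convex nonlinearities, the convergence of Picard iterates from below to a stable minimal solution is classical [5, 6]. Mooney and Roach [7] bound stable solutions from below by Newton iterates and from above by Picard iterates. Alefeld [8] studied Chebyshev's method for order-convex maps. A decreasing Picard sequence has to start from a supersolution, and at pull-in this amounts to knowing the solution (Section 4).

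At a singular root Newton's method generally converges only linearly [9]. Tensor methods use second-order information along the null direction to recover local superlinear convergence [10], but they do not give enclosures. The closest global result known to us is that of Esparza, Kiefer and Luttenberger [11] for finite, strongly connected systems of positive polynomials. They obtain lower and upper approximations also in the singular case, with linear convergence and with constants that depend on the number of unknowns. We know of no earlier two-sided method for the elliptic problem that is globally and superlinearly convergent uniformly up to pull-in.

Several ingredients below are borrowed. The step combines Chebyshev's correction with the scalar quadratic model of tensor methods. The quotients $\alpha(h)$ are of Collatz–Wielandt type, and their localization to a disc was suggested by Nummelin's splitting [12]. The a priori estimates use the test-function method of Crandall and Rabinowitz [13], in the form familiar for MEMS [2, 14].

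## 3. The research method

Let $\Omega\subset\mathbb R^2$ be a bounded domain of diameter $D$ that is regular for the Dirichlet problem, for instance one with piecewise smooth boundary. Let $f,g,P\in C(\bar\Omega)$ be non-negative, let $\lambda,\mu\ge0$, and assume $a:=\lambda f+\mu g\not\equiv0$. Consider
$$-\Delta u=N(u)+P\ \text{ in }\Omega,\quad u|_{\partial\Omega}=0,\qquad N(u)=\frac{\lambda f}{(1-u)^2}+\frac{\mu g}{(1-u)^4}.\tag{3.1}$$
Primes denote derivatives in $u$. We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_p$ for the $L^p$ norm, and $A=\|a\|$. Integrals are over $\Omega$ unless stated otherwise.

Let $X$ be the space of functions in $H_0^1(\Omega)\cap C(\bar\Omega)$ that vanish on $\partial\Omega$, and let $G$ be the Green operator of $-\Delta$. Its kernel satisfies
$$0\le G(\mathbf x,\mathbf s)\le\frac1{2\pi}\ln\frac D{|\mathbf x-\mathbf s|},\tag{3.2}$$
and $G:L^p\to X$ is bounded for every $p>1$.

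**Definition.** A *solution* is a function $u\in X$ with $0\le u<1$ and $u=T(u):=G(N(u)+P)$. A *supersolution* is a measurable $w\ge0$ with $\sup w<1$ and $T(w)\le w$.

If $w$ is a supersolution, the iterates $T^n(0)$ increase to a solution not exceeding $w$. Every solution satisfies $u\ge GP$, so we assume throughout that
$$M_P:=\|GP\|<1 .$$
Let $\tau^*$ be the supremum of those $\tau>0$ for which the problem with parameters $(\tau\lambda,\tau\mu)$ is solvable. It is positive, because the constant $(1+M_P)/2$ is a supersolution for small $\tau$. The problem is solvable if $\tau^*>1$ and unsolvable if $\tau^*<1$. The case $\tau^*=1$ is the *pull-in threshold*.

For $0\le v\le u<1$ put
$$e=u-v,\qquad W=N'(u)-N'(v),\qquad Q_v(e)=N(u)-N(v)-N'(v)e .$$
Then
$$\frac a{(1-u)^2}\le N(u)\le\frac a{(1-u)^4},\qquad \frac{2N(u)}{1-u}\le N'(u)\le\frac{4N(u)}{1-u},\tag{3.3}$$
$$\tfrac12N''(v)e^2\le Q_v(e)\le\tfrac12We,\qquad N'(u)e\le W.\tag{3.4}$$
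The bounds for $Q_v$ follow from the convexity of $N'$, and the lower one is strict where $ae>0$. The last bound follows from $N'(v)\le N'(u)\frac{1-u}{1-v}\le N'(u)(1-e)$.

Let $L_v=-\Delta-N'(v)$. Denote its first Dirichlet eigenvalue by $m(v)$, its positive $L^2$-normalized eigenfunction by $\varphi_v$, and its quadratic form by
$$|\xi|_v^2=\int\big(|\nabla\xi|^2-N'(v)\xi^2\big).$$
If $m(v)>0$, then $G_v=L_v^{-1}$ maps $L^\infty$ into $X$, and $G_vh\ge Gh>0$ in $\Omega$ for $h\ge0$, $h\not\equiv0$. The residual $r(v)=\Delta v+N(v)+P$ satisfies
$$r(v+e)=r(v)-L_ve+Q_v(e).\tag{3.5}$$

**Definition.** A *lower function* is a non-negative $v\in X$ with $\|v\|<1$ and $0\le r(v)\le N(v)$. It is *stable* if $m(v)\ge0$.

Fix a closed disc $K\subset\Omega$ with indicator function $\chi$. For $m(v)>0$ and bounded $h\ge0$ put
$$q=G_v\chi,\qquad\alpha(h)=\min_K\frac{G_vh}{q}.$$
Set also
$$J=\frac{256\pi AD^2}{(1-M_P)^6}.$$

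Let us form the iterative process. It starts from $v^{(0)}=GP$ and $w^{(0)}=1$. At step $k$ write $v=v^{(k)}$ and $r=r(v)$.

1. If $\|v\|\ge1$ or $m(v)\le0$, stop.
2. Compute
$$q=G_v\chi,\quad d=G_vr,\quad y=G_v\big(\tfrac12N''(v)q^2\big),\quad\alpha=\min_K\frac dq,\quad\kappa=\min_K\frac yq.$$
If $4\alpha\kappa>1$, stop.
3. Take the smaller root $s=2\alpha/(1+\sqrt{1-4\alpha\kappa})$ of $s=\alpha+\kappa s^2$, and put
$$z=d+s^2y,\qquad v^{(k+1)}=v+z,\qquad w^{(k+1)}=\min\{w^{(k)},\,v^{(k+1)}+\sigma_k\},$$
where
$$\rho_k=\int rd,\qquad\vartheta_k=\Big(\frac{4\rho_k}J\Big)^{1/3},\qquad\sigma_k=\frac{J\vartheta_k}2\Big(1+\ln_+\frac1{\vartheta_k}\Big).$$
4. *Existence test.* Let $\eta_k$ be the least number with $r\le\eta_kN(v)$, and let $\psi=G_vN(v)$. The test is passed if
$$\|v+2\eta_k\psi\|<1\quad\text{and}\quad Q_v(2\eta_k\psi)\le\eta_kN(v).$$

A step is *completed* if the process does not stop in it. Item 4 does not affect the iterates. No eigenvalue has to be computed in item 1: testing with $\varphi_v$ shows that $m(v)>0$ exactly when $L_vq=\chi$ has a non-negative solution in $X$.

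The order properties of the process are collected in the first lemma.

**Lemma 1.**

a) If $m(v)>0$ and $h\ge0$ is bounded, then $G_vh\ge\alpha(h)q$ in all of $\Omega$.

b) Every iterate with $\|v^{(k)}\|<1$ is a lower function with non-zero residual. In a completed step, $0<sq\le z$ and $Gr\le d\le z$ in $\Omega$.

c) If (3.1) is solvable, then all steps are completed and $v^{(k)}$ increases uniformly to the minimal solution $u^*$, which is stable.

**Proof.** a) Let $U=G_vh-\alpha(h)q$ and $\xi=\max\{-U,0\}$. Since $\xi$ vanishes on $K$, testing $L_vU=h-\alpha(h)\chi$ with $\xi$ gives $-|\xi|_v^2=\int h\xi\ge0$. Hence $\xi=0$.

b) We have $r(v^{(0)})=N(v^{(0)})\not\equiv0$. Let $v=v^{(k)}$ be a lower function with $r\not\equiv0$, and let step $k$ be completed. Then $\alpha,\kappa,s>0$ and $Gr\le d\le z$. By a), $z\ge(\alpha+\kappa s^2)q=sq$. If $\|v+z\|<1$, then (3.5) gives
$$r(v+z)=Q_v(z)-\tfrac12N''(v)(sq)^2.\tag{3.6}$$
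By (3.4) this function is non-negative, and it is positive in $\Omega$ where $a>0$. It is at most $Q_v(z)\le N(v+z)$.

c) Let $u$ be any solution, and suppose $v=v^{(k)}\le u$, which is true for $k=0$. For $e=u-v$ we have $L_ve=r+Q_v(e)$. The right side is non-negative and non-zero, so testing with $\varphi_v$ gives $m(v)>0$.

Put $t=\min_Ke/q$. By a), $e\ge tq$, and therefore
$$e=d+G_vQ_v(e)\ge d+t^2y\ge(\alpha+\kappa t^2)q .$$
Thus $t\ge\alpha+\kappa t^2$, which forces $4\alpha\kappa\le1$ and $t\ge s$. So the step is completed and $e\ge z$, that is, $v^{(k+1)}\le u$.

Since $T(v)=v+Gr$, part b) gives
$$v^{(k)}\le T(v^{(k)})\le v^{(k+1)}.\tag{3.7}$$
By dominated convergence the limit of $v^{(k)}$ is a solution, and it lies below every solution. The convergence is uniform by Dini's theorem, and $m(u^*)=\lim m(v^{(k)})\ge0$. The lemma is proved.

The next lemma justifies the upper approximations. Its constants involve neither the smallest eigenvalue nor the gap $1-\|u\|$.

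**Lemma 2.** Let $u$ be a stable lower function. Then $\int N'(u)\le J$. If, in addition, step $k$ is completed and $u\ge v^{(k+1)}$, then
$$u\le v^{(k+1)}+\sigma_k,\qquad\sigma_k\le J(k+1)4^{-(k+1)/3}.\tag{3.8}$$

**Proof.** a) *The integral bound.* Put $e_0=u-GP$. Since $0\le-\Delta e_0\le N(u)$, we have $e_0\ge0$, and stability gives
$$\int N'(u)e_0^2\le\int|\nabla e_0|^2\le\int N(u)e_0 .$$
Let $b=(1-M_P)/2$ and $\Omega_1=\{1-u\le b\}$. On $\Omega_1$ we have $e_0\ge b\ge1-u$, so $N(u)\le\frac12N'(u)e_0$ there. Hence
$$\tfrac12b^2\int_{\Omega_1}N'(u)\le\int_{\Omega\setminus\Omega_1}N(u)e_0\le A|\Omega|b^{-4}.$$
Outside $\Omega_1$ we have $N'(u)\le4Ab^{-5}\le2Ab^{-6}$. Therefore $\int N'(u)\le4A|\Omega|b^{-6}\le J$. By (3.3) it follows that
$$\int|\nabla e_0|^2\le\int N(u)\le\frac J2,\qquad\int N(u)^{5/4}\le A^{1/4}\frac J2.\tag{3.9}$$

b) *Energy estimates.* Let $v=v^{(k)}$ and $e=u-v$. The stability of $u$ means that $\int W\xi^2\le|\xi|_v^2$ for all $\xi\in H_0^1$. By (3.4) and (3.5),
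$$L_ve\le r+\tfrac12We.\tag{3.10}$$
Testing with $e$ gives $|e|_v^2\le2\int re$. Since $L_vd=r$ and $|d|_v^2=\rho_k$, the Cauchy–Schwarz inequality gives $\int re\le\sqrt{\rho_k}\,|e|_v$. Consequently
$$\int N'(u)e^3\le\int We^2\le|e|_v^2\le2\int re,\qquad|e|_v^2\le4\rho_k.\tag{3.11}$$
Also $d\le e$ implies $\rho_k\le\int re\le\sqrt{\rho_k}\,|e|_v$, so $\rho_k\le|e|_v^2$.

The function $e_+=e-z$ is non-negative. Since $L_vz\ge r$, (3.10) gives $L_ve_+\le\frac12We$. Thus
$$|e_+|_v^2\le\tfrac12\int Wee_+\le\tfrac12\Big(\int We^2\Big)^{1/2}\Big(\int We_+^2\Big)^{1/2}\le\tfrac12|e|_v|e_+|_v .$$
It follows that $|e_+|_{v+z}^2\le|e_+|_v^2\le\frac14|e|_v^2$. The same holds at all earlier steps, so (3.9) yields
$$\rho_k\le4^{-k}J/2.\tag{3.12}$$

c) *The pointwise bound.* Let $H=N(u)-N(v)$. Then $0\le H\le\min\{N(u),N'(u)e\}$ and $-\Delta e\le r+H$, so
$$e\le Gr+GH\le z+GH.\tag{3.13}$$
Hölder's inequality, (3.11) and (3.9) give
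$$\|H\|_1\le J^{2/3}(4\rho_k)^{1/3}=J\vartheta_k,\qquad\|H\|_{5/4}\le A^{1/5}(J/2)^{4/5}.$$
For $0<\varepsilon\le1$ we have $\ln(D/t)\le\ln(1/\varepsilon)+\ln_+(\varepsilon D/t)$ and
$$\int_{\mathbb R^2}\ln_+^5\frac{\varepsilon D}{|\mathbf s|}\,d\mathbf s=\frac{15\pi}4\varepsilon^2D^2 .$$
Since $\frac{15\pi}4AD^2\le J/2$, estimate (3.2) gives
$$\|GH\|\le\frac1{2\pi}\Big(J\vartheta_k\ln\frac1\varepsilon+\frac J2\varepsilon^{2/5}\Big).$$
Taking $\varepsilon=\min\{1,\vartheta_k\}^{5/2}$ yields $\|GH\|\le\sigma_k$, which is the first inequality in (3.8).

By (3.12), $\vartheta_k\le2^{1/3}4^{-k/3}$. The function $t(1+\ln_+(1/t))$ is increasing, so $\sigma_k\le\frac J2\,2^{1/3}4^{-k/3}(1+k)$. This is the second inequality. The lemma is proved.

The norm of $G_v$ blows up as $m(v)\to0$. The following lemma shows that the term $\alpha(h)q$ absorbs all of this growth.

**Lemma 3.** Let $N'(v)\le M$ and $m(v)>0$. Then for bounded $h\ge0$,
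$$0\le G_vh-\alpha(h)q\le C\|h\|,$$
where $C$ depends only on $\Omega$, $K$ and $M$.

**Proof.** For a measurable potential $0\le V\le M$, let $m_1\le m_2$ be the first two eigenvalues of $-\Delta-V$, and let $\varphi$ be the positive normalized first eigenfunction. We claim that, uniformly in $V$,
$$m_2-m_1\ge c>0,\qquad\min_K\varphi\ge c,\qquad\|\varphi\|\le C.\tag{3.14}$$
The last bound follows from $\varphi=G((V+m_1)\varphi)$.

For the other two, let $V_n\to V$ weakly-$*$ in $L^\infty$. The embedding $H_0^1\subset L^2$ is compact, so $\int(V_n-V)\xi^2\to0$ uniformly on bounded subsets of $H_0^1$. The eigenvalues therefore converge, by the minimax principle. As $\Omega$ is connected, $m_1$ is simple and $\varphi>0$ in $\Omega$. Hence the first eigenfunctions converge in $L^2$ and, by interior estimates, uniformly on $K$. The set of potentials is weakly-$*$ sequentially compact, which proves (3.14).

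Now take $V=N'(v)$ and $U=G_v(h-\alpha(h)\chi)$, so that $U\ge0$ by Lemma 1a). Testing with $\varphi$ gives $\alpha(h)\int\chi\varphi\le\int h\varphi$, whence $\alpha(h)\le C\|h\|$.

Write $U=t\varphi+U_1$ with $U_1\perp\varphi$. Then $L_vU_1=h_1$, where $h_1$ is the projection of $h-\alpha(h)\chi$ onto $\varphi^\perp$. Since $m_2>c$, we have $\|U_1\|_2\le C\|h\|$. The identity $U_1=G(VU_1+h_1)$ then gives $\|U_1\|\le C\|h\|$.

By the definition of $\alpha(h)$, the function $U$ vanishes at some point of $K$. At that point (3.14) gives $|t|\le\|U_1\|/c$. Thus $\|U\|\le C\|h\|$. The lemma is proved.

**Lemma 4.** Let $A\le A_0$, let steps $0,\dots,n$ be completed, and let $\|v^{(n)}\|\le1-\delta_0$. There is an integer $k_1$, depending only on $\Omega,K,A_0,\delta_0$, such that
$$\eta_k\le2^{-(3/2)^{k-k_1}}\qquad(k_1\le k\le n).$$

**Proof.** Constants depend only on $\Omega,K,A_0,\delta_0$. In particular $J\le C$, because $M_P\le1-\delta_0$. On $[0,1-\delta_0]$ the function $N$ and its first three derivatives are at most $Ca$.

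Fix $k<n$ and write $v=v^{(k)}$, $u=v^{(k+1)}$, $\eta=\eta_k\le1$. The function $u$ is a stable lower function, so (3.11) and (3.13) apply with $e=z$. Put $I=\int N'(u)z^3$. Since $2r\le\eta N'(u)$,
$$I\le\eta\int N'(u)z\le\eta I^{1/3}J^{2/3},$$
and so $I\le J\eta^{3/2}$. Hence $\|H\|_3\le CI^{1/3}\le C\eta^{1/2}$, and the first inequality in (3.13) gives
$$\|z\|\le C\eta^{1/2}.$$

The quadratic equation for $s$ gives $z-sq=(d-\alpha q)+s^2(y-\kappa q)$. By Lemma 3 and $0\le sq\le z$,
$$\|z-sq\|\le C\big(\|r\|+\|sq\|^2\big)\le C\eta .$$
Rewrite (3.6) as
$$r(u)=\big[Q_v(z)-\tfrac12N''(v)z^2\big]+\tfrac12N''(v)(z+sq)(z-sq).$$
It follows that $r(u)\le Ca(\|z\|^3+\|z\|\eta)$. Since $a\le N(u)$, we obtain
$$\eta_{k+1}\le C_1\eta_k^{3/2},\qquad C_1\ge1.\tag{3.15}$$

It remains to show that this recursion takes effect after a bounded number of steps. For $1\le k<n$, apply Lemma 2 to step $k-1$ and the function $v^{(k+1)}$. This gives $\|z\|\le Jk4^{-k/3}$. As $r(u)\le Q_v(z)\le Ca\|z\|^2$, we get $\eta_{k+1}\le Ck^24^{-2k/3}$.

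Choose $k_1\ge2$ so that this bound at $k=k_1-1$ is at most $1/(2C_1^2)$. By (3.15), $C_1^2\eta_{k+1}\le(C_1^2\eta_k)^{3/2}$, and the claim follows by induction. The lemma is proved.

To make $k_1$ independent of $(\lambda,\mu)$, we use the condition
$$P\le\Lambda\min\{f,g\}\ \text{ in }\Omega\quad\text{for some constant }\Lambda.\tag{3.16}$$
It holds for arbitrary $f,g$ if $P=0$, and for arbitrary $P$ if $f,g>0$ on $\bar\Omega$.

**Lemma 5.** Under (3.16) there are $A_0,\delta_0>0$, depending only on $\Omega,f,g,P$, such that $A\le A_0$ and $\|v^{(k)}\|\le1-\delta_0$ whenever step $k$ is completed.

**Proof.** Let $v=v^{(k)}$. Stability and $N'(v)\ge2a$ give $2\int a\xi^2\le\int|\nabla\xi|^2$ for a fixed positive $\xi\in X$. This bounds $\lambda\|f\|+\mu\|g\|$, and hence $A$.

There is $c_0>0$ such that $\beta=(1+M_P)/2$ is a supersolution for $\lambda+\mu\le c_0$. In that case $v\le\beta$ by Lemma 1c).

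Let $\lambda+\mu>c_0$ and $\Lambda'=\Lambda/c_0$. Then $P\le\Lambda'a\le\Lambda'(1-v)^2N(v)$. Use $\xi=v/(1-v)$ in the stability inequality, and test $-\Delta v\le N(v)+P$ with $((1-v)^{-3}-1)/3$. This gives
$$2\int\frac{N(v)v^2}{(1-v)^3}\le\int\frac{|\nabla v|^2}{(1-v)^4}\le\frac13\int\frac{\big(1+\Lambda'(1-v)^2\big)N(v)}{(1-v)^3}.$$
The difference $2v^2-\frac13(1+\Lambda'(1-v)^2)$ tends to $5/3$ as $v\to1$. So it is at least $1$ where $1-v\le\delta_1$, for some $\delta_1=\delta_1(\Lambda')>0$. On the rest of $\Omega$ the outer integrands are bounded. Therefore $\int N(v)(1-v)^{-3}\le C$.

By (3.3), $(N(v)/(1-v))^{7/5}\le A^{2/5}N(v)(1-v)^{-3}$, so $N(v)/(1-v)$ is bounded in $L^{7/5}$. The function $\omega=-\ln(1-v)\in X$ satisfies, in the weak sense,
$$-\Delta\omega\le(1+\Lambda')\frac{N(v)}{1-v}.$$
Hence $\omega\le C$. The lemma is proved.

We can now state the main results.

**Theorem 3.1.** Under the standing assumptions of this section the following hold.

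a) If (3.1) is solvable, the process never stops, and its minimal solution $u^*$ satisfies
$$v^{(0)}\le v^{(1)}\le\dots\le u^*\le\dots\le w^{(1)}\le w^{(0)},$$
$$\|w^{(k)}-v^{(k)}\|\le Jk\,4^{-k/3}\qquad(k\ge1).\tag{3.17}$$
Moreover, for some $k_0$ depending only on $\Omega$, $K$, $A$ and $1-\|u^*\|$,
$$\|w^{(k)}-v^{(k)}\|\le2^{-(3/2)^{k-k_0}}\qquad(k\ge k_0).\tag{3.18}$$

b) If the process stops, (3.1) has no solution. If $\tau^*<1$, the process stops.

c) If the existence test is passed, (3.1) has a solution. If $\tau^*>1$, the test is passed at all sufficiently late steps.

d) If a constant $\beta\in(0,1)$ satisfies $T(\beta)\le\beta$, then (3.1) is solvable and $u^*$ is its only solution in $\langle0,\beta\rangle$.

**Proof.** a) The chain of inequalities and (3.17) follow from Lemma 1c) and from Lemma 2 with $u=u^*$.

Since $d<1$, (3.9) gives $\rho_k\le\eta_k\int N(v^{(k)})\le\eta_kJ/2$. So $\vartheta_k\le(2\eta_k)^{1/3}$ and $\sigma_k\le CJ\eta_k^{1/4}$. Lemma 4 with $\delta_0=1-\|u^*\|$ gives
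$$\|w^{(k+1)}-v^{(k+1)}\|\le C\,2^{-\frac14(3/2)^{k-k_1}}\qquad(k\ge k_1).$$
This implies (3.18) for a suitable $k_0>k_1$.

b) The first claim is Lemma 1c). Suppose the process never stops. Then $v^{(k)}\uparrow\bar u\le1$ and $N(v^{(k)})\uparrow\bar N$ pointwise, and (3.7) gives $GP+G\bar N\le\bar u$. For $0<\tau<1$ put $w=GP+\tau G\bar N$. Then
$$w\le(1-\tau)GP+\tau\bar u\le\min\{\bar u,\ 1-(1-\tau)(1-M_P)\}.$$
Hence $N(w)\le\bar N$, and $w$ is a supersolution for $(\tau\lambda,\tau\mu)$. Therefore $\tau^*\ge1$.

c) If the test is passed, (3.5) gives
$$r(v+2\eta_k\psi)=r-2\eta_kN(v)+Q_v(2\eta_k\psi)\le0 .$$
So $v+2\eta_k\psi$ is a supersolution.

Now let $\tau^*>1$ and $\delta=\min\{\frac12,\tau^*-1\}$. For $1<\tau<\tau^*$, the minimal solution $u_\tau$ for $(\tau\lambda,\tau\mu)$ is a supersolution of (3.1), so $v^{(k)}\le u_\tau$. Its stability gives $\tau\int N'(v^{(k)})\xi^2\le\int|\nabla\xi|^2$. Letting $\tau\to\tau^*$, we get $m(v^{(k)})\ge\nu_1\delta/2$, where $\nu_1$ is the first Dirichlet eigenvalue of $-\Delta$.

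Thus $\|\psi\|_2\le C/\delta$, and $\psi=G(N'(v)\psi+N(v))$ gives $\|\psi\|\le C/\delta$. Here $C$ depends on the same quantities as in Lemma 4, with $\delta_0=1-\|u^*\|$. Suppose that
$$\eta_k\le c\,\delta^2\tag{3.19}$$
with $c$ sufficiently small. Then $\|2\eta_k\psi\|\le\delta_0/2$ and $Q_v(2\eta_k\psi)\le Ca\eta_k^2\delta^{-2}\le\eta_kN(v)$, so the test is passed. By Lemma 4, (3.19) holds for all large $k$.

d) This is a classical convexity argument (compare [6]). The constant $\beta$ is a supersolution, so $u^*$ exists and $u^*\le\beta$. Let $u\le\beta$ be another solution. Then $u-u^*=G(N(u)-N(u^*))>0$ in $\Omega$. By strict convexity, $L_u(u-u^*)$ is non-positive and non-zero, so $m(u)<0$.

The function $U=T(\beta)-u$ satisfies $0\le U\le\beta-u$, and hence $L_uU\ge Q_u(\beta-u)\ge0$. Testing with $\varphi_u$ forces $U=0$. So $u=\beta$ on the open set $\Omega\cap\{a>0\}$, which contradicts $-\Delta u>0$ there. The theorem is proved.

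Parts a) and d) give existence, uniqueness in the segment and two-sided convergence under the invariance hypothesis of [1], without the condition $\gamma<1$. Part a) needs no invariant segment at all.

**Theorem 3.2.** Assume in addition (3.16). There is an integer $k_0$, depending only on $\Omega,K,f,g,P$, such that the following hold for all $\lambda,\mu\ge0$ with $a\not\equiv0$.

a) Problem (3.1) is solvable if and only if $\tau^*\ge1$, and in that case (3.18) holds. In particular, for $0<\varepsilon\le\frac12$, the enclosure has width at most $\varepsilon$ as soon as
$$k\ge k_0+\log_{3/2}\log_2\frac1\varepsilon .$$

b) Let $\tau^*\ne1$ and $\delta=\min\{\frac12,|\tau^*-1|\}$. At some step $k\le k_0+\log_{3/2}\log_2(1/\delta)$, the process stops if $\tau^*<1$ and passes the existence test if $\tau^*>1$.

**Proof.** By Lemma 5, the constants in Lemma 4 and in the proof of Theorem 3.1 can be chosen independently of $(\lambda,\mu)$.

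a) If $\tau^*=1$, the minimal solutions $u_\tau$, $\tau<1$, increase with $\tau$. By Lemmas 1c) and 5 they do not exceed $1-\delta_0$, so their limit solves (3.1). Estimate (3.18) now follows as in Theorem 3.1a).

b) If $\tau^*>1$, Lemma 4 gives (3.19) once
$$(3/2)^{k-k_1}\ge\log_2(1/c)+2\log_2(1/\delta).$$
Since $\log_2(1/\delta)\ge1$, this happens within the stated number of steps.

Let $\tau^*<1$, and let step $n\ge k_1$ be completed. Then $-\Delta v^{(n)}\ge(1-\eta_n)N(v^{(n)})+P$. So $v^{(n)}$ is a supersolution for the parameters $(1-\eta_n)(\lambda,\mu)$, and $\tau^*\ge1-\eta_n$. Therefore
$$\delta\le\eta_n\le2^{-(3/2)^{n-k_1}},$$
that is, $n\le k_1+\log_{3/2}\log_2(1/\delta)$. The theorem is proved.

## 4. Examples and comparison

The test problem of [1] has $f=g=e^{3(|\mathbf x|^2-1)}$ on the unit disc and $M_P\approx0.051$. It satisfies (3.16), so Theorem 3.2 applies to it for all $(\lambda,\mu)\ne(0,0)$.

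For the unit disc with $f=1$, $\mu=0$ and $P=0$, an invariant segment $\langle0,\beta\rangle$ requires $\lambda/4\le\beta(1-\beta)^2$. This means $\lambda\le16/27\approx0.593$. Theorem 3.2 gives uniformly superlinear enclosures on the whole interval $0<\lambda\le\lambda^*$, where the known numerical value of the threshold is $\lambda^*\approx0.789$ [2].

The following facts are essentially classical [9, 13]. They show that neither the decreasing Picard sequence nor the Newton sequence can deliver Theorem 3.2.

**Proposition.** Let $\tau^*=1$ and let (3.1) be solvable. Then every continuous supersolution $w$ equals $u^*$ on $\{a>0\}$ and satisfies $T(w)=u^*$. Moreover, the error of the $k$-th Newton iterate started at $GP$ is at least $c^{k+1}$ for some $c>0$.

**Proof.** Suppose $m(u^*)>0$ and put $\psi=G_{u^*}N(u^*)$. By (3.5), $r(u^*+t\psi)\le-\frac t4N(u^*+t\psi)$ for small $t>0$. This would give $\tau^*>1$. Hence $m(u^*)=0$. Write $\varphi=\varphi_{u^*}$.

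For a supersolution $w$, the function $U=T(w)-u^*$ satisfies $0\le U\le w-u^*$, so $L_{u^*}U\ge Q_{u^*}(w-u^*)$. Testing with $\varphi$ gives $Q_{u^*}(w-u^*)=0$, which proves the first claim.

Newton's method is the step $z=d$. As in Lemma 1, its iterates are well defined, have non-zero residuals and lie below $u^*$. Consecutive errors $e=u^*-v$ and $e_+=e-d$ satisfy $L_ve_+=Q_v(e)$. Since $L_v\varphi=W\varphi$, $W\le Cae$ and $Q_v(e)\ge3ae^2$, we get
$$3\int a\varphi e^2\le\int W\varphi e_+\le C\int a\varphi ee_+ .$$
By the Cauchy–Schwarz inequality, each step retains at least the fraction $3/C$ of the error in $L^2(a\varphi\,d\mathbf x)$. The initial error is non-zero in this norm, which proves the second claim.

## 5. Conclusions

The proposed process encloses the minimal deflection whenever an equilibrium exists, with the explicit global bound (3.17). Under condition (3.16) its convergence is superlinear uniformly in $(\lambda,\mu)$, including the pull-in threshold. Off the threshold it then decides solvability in a doubly logarithmic number of steps.

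The results have three limitations. The constant $J$ has not been optimized, and $k_0$ is not explicit because (3.14) comes from a compactness argument. Exactly at the threshold, the upper bounds rely on the existence of a solution, which under (3.16) is supplied by Theorem 3.2a) and not by the finite test. Finally, the linear problems are assumed to be solved exactly, and no computational experiment is reported. Including discretization errors in the enclosures is a natural subject for further research.
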